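\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A One-Square Convergence Proof for the\\ Primal Dual Prox Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the two primal dual prox (Pdprox) algorithms of Yang, Mahdavi, Jin
and Zhu for learning with a non-smooth loss and a non-smooth regularizer. Their
main theorem bounds the duality gap of both algorithms by $O(1/T)$. The two
algorithms end an iteration differently, and the known short arguments need a
separate computation for each. We prove the whole theorem by completing one
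square. For one algorithm the square is exactly the term that telescopes. For
the other it suffices that the square is nonnegative. The only auxiliary fact
is that a strongly convex function grows quadratically away from its minimizer.
The proof gives the original constant on arbitrary closed convex domains. It
also allows a step size larger by a factor $\sqrt2$, which is the largest for
which the bound holds.
\end{abstract}

\section{Introduction}

Many learning tasks minimize an empirical loss plus a regularizer, and often
neither term is smooth. The hinge loss with a group lasso penalty is an example.
Subgradient descent then guarantees an error of order $1/\sqrt T$ after $T$
iterations. Yang, Mahdavi, Jin and Zhu~\cite{YMJZ} obtained the rate $O(1/T)$
when the loss is a maximum of bilinear functions and the regularizer has a
tractable proximal map. They gave two algorithms, Pdprox-dual and Pdprox-primal,
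and one theorem covering both.

Their proof extracts a subgradient from the proximal step and adds a fourth
sequence of iterates. This turns each algorithm into a pair of projections, to
which a lemma of Nemirovski~\cite{Nem} applies. The argument takes two lemmas
per algorithm, an appendix for Nemirovski's lemma, and a further discussion for
a constrained primal variable.

Here we prove the theorem directly. We attach to iteration $t$ one strongly
convex function $\Phi_t$, the proximal term minus the scaled gap. In both
algorithms the new primal-dual pair minimizes $\Phi_t$ plus a small linear
term, and it follows at once that $\Phi_t$ lies above a square.
Pdprox-primal moves to the center of this square. Pdprox-dual moves to the
minimizer of $\Phi_t$, and a nonnegative strongly convex function also lies
above the square centered at its own minimizer. In either case the bounds
telescope.

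Section~\ref{sec:related} compares this argument with the shortest earlier ones,
and Section~\ref{sec:not} fixes notation. The algorithms, the theorem and its
proof are in Section~\ref{sec:main}, followed by conclusions in
Section~\ref{sec:conc}.

\section{Related Work}\label{sec:related}

Three lines of work lead to short proofs of the theorem or of a part of it.
No result from them is assumed in our proof.

\paragraph{Preconditioned proximal point methods}
Pdprox-primal is a form of the algorithm of Chambolle and Pock~\cite{CP11},
which He and Yuan~\cite{HY} identified as a proximal point method in a coupled
metric. This view underlies the simplified analysis in~\cite{CP16} and the
four-line proof of Lu and Yang~\cite{LY}, the shortest we know for that
algorithm. Those four lines apply once the iteration has been written as a
subdifferential inclusion with a positive semidefinite block matrix. For
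Pdprox-primal they bound a staggered average in the coupled metric, so more work
is needed to reach the statement of~\cite{YMJZ}. Pdprox-dual is a different
iteration. Appendix~\ref{app:cp} explains both points. The Euclidean one-step
inequality for Pdprox-primal is also the case without a smooth term of Dai and
Yan~\cite[(5.14)]{DY}, who derive it from two subgradient inclusions by
regrouping cross terms.

\paragraph{Extragradient and optimistic methods}
Pdprox-dual applies the extragradient correction of Korpelevich~\cite{Kor} to
the dual variable only. The analysis of mirror prox~\cite{Nem} has short forms,
such as those of Tseng~\cite{Ts08} and of Cohen, Sidford and
Tian~\cite[Proposition~1]{CST}. A related approach lets an optimistic
learner~\cite{RS} play against one who sees the current loss~\cite{WA,Ora}.
Adapting these arguments is the shortest earlier route to Pdprox-dual that we
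know. One writes a three-point inequality for each of the three updates, tests
the predictor inequality at the corrector, adds, and absorbs a cross term by the
Cauchy--Schwarz and Young inequalities. Pdprox-primal then needs its own
computation or a reformulation, because its last update is not a proximal step
of the regularizer.

\paragraph{Inexact proximal point methods}
That last update is the forward correction of Tseng~\cite{Ts00}, applied to the
primal variable only. The hybrid proximal extragradient framework of Solodov and
Svaiter~\cite{SS} contains both Korpelevich's and Tseng's methods. Monteiro and
Svaiter~\cite{MS10,MS13} proved ergodic rates for it and gave a block version.
The framework accommodates the second projection through enlargements of
monotone operators or $\varepsilon$-subgradients.

\paragraph{What is borrowed and what is simpler}
Our ingredients are classical. Lemma~\ref{lem:growth} is the Euclidean
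three-point lemma~\cite{CT,Ts08}. Up to sign, $\Phi_t$ is a regularized
Nikaid\^o--Isoda function~\cite{NI}, of the kind minimized in equilibrium
programming~\cite{FA}. Inequality~\eqref{eq:small} is the relative error
condition of~\cite{SS} with tolerance one, and for Pdprox-primal alone our
argument is their estimate written in function values. The condition
$\min\Phi_t\ge0$ corresponds to the test that ends the inner loop
in~\cite{Nem}.

Our contribution is to deduce the extragradient case from the forward-correction
case, by reading the estimate for the latter as a lower bound on $\Phi_t$. We
have not seen this deduction elsewhere. It has three effects:
(i) one two-line computation serves both algorithms;
(ii) the second projection costs one more use of Lemma~\ref{lem:growth}, with no
inequalities to add and no cross term to estimate;
(iii) subgradients, enlargements, block metrics and changes of index all
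disappear, and constraints need no separate treatment.

\section{Notations and Definitions}\label{sec:not}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of
a matrix. The domains $Q_w\subseteq\R^d$ and $Q_\alpha\subseteq\R^n$ are
nonempty, closed and convex, and $Q=Q_w\times Q_\alpha$. A pair is written
$z=(w,\alpha)$, so that $\|z\|^2=\|w\|^2+\|\alpha\|^2$. The regularizer
$R:Q_w\to\R$ is convex and lower semicontinuous, and its weight is
$\lambda\ge0$. For a step size $\gamma>0$, the proximal map and the projection
are
\[
P[v]=\argmin_{w\in Q_w}\ \gamma\lambda R(w)+\tfrac12\|w-v\|^2,
\qquad
\Pi[v]=\argmin_{\alpha\in Q_\alpha}\ \tfrac12\|\alpha-v\|^2 .
\]

\begin{definition}
A function $\phi:Q\to\R$ is \emph{$1$-strongly convex} if
$\phi-\frac12\|\cdot\|^2$ is convex.
\end{definition}

Adding a linear function preserves this property.

\section{Pdprox: One Proof for Both Algorithms}\label{sec:main}

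We recall the problem and the algorithms of~\cite{YMJZ}, prove the rate, and
then note some extensions.

\subsection{Non-Smooth Optimization}

The problem is $\min_{w\in Q_w}\max_{\alpha\in Q_\alpha}F(w,\alpha)$, where
\begin{equation}\label{eq:F}
F(w,\alpha)=c_0+a^\top\alpha+b^\top w+w^\top H\alpha+\lambda R(w).
\end{equation}
The training data determine $c_0,a,b$ and $H$. For instance, the average hinge
loss is the maximum of $\frac1n\sum_i\alpha_i(1-y_iw^\top x_i)$ over
$\alpha\in[0,1]^n$. The primal and dual objectives are
\[
\mathcal L(w)=\sup_{\alpha\in Q_\alpha}F(w,\alpha),\qquad
\mathcal D(\alpha)=\inf_{w\in Q_w}F(w,\alpha).
\]
We fix a constant $c>0$ with $\|H\|^2\le c$.

\subsection{The Primal-Dual Prox Methods}

We state the algorithms with the partial gradients of the bilinear part
of~\eqref{eq:F} written out. In~\cite{YMJZ} the step size is
$\gamma=\sqrt{1/(2c)}$.

\paragraph{Algorithm 1 (Pdprox-dual)}
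Start from $w_0=0$, $\beta_0=0$. For $t=1,2,\dots$, set
\begin{align*}
\alpha_t&=\Pi\big[\beta_{t-1}+\gamma(a+H^\top w_{t-1})\big],\\
w_t&=P\big[w_{t-1}-\gamma(b+H\alpha_t)\big],\\
\beta_t&=\Pi\big[\beta_{t-1}+\gamma(a+H^\top w_t)\big].
\end{align*}

\paragraph{Algorithm 2 (Pdprox-primal)}
Start from $u_0=0$, $\alpha_0=0$. For $t=1,2,\dots$, set
\begin{align*}
w_t&=P\big[u_{t-1}-\gamma(b+H\alpha_{t-1})\big],\\
\alpha_t&=\Pi\big[\alpha_{t-1}+\gamma(a+H^\top w_t)\big],\\
u_t&=w_t+\gamma H(\alpha_{t-1}-\alpha_t).
\end{align*}
Both algorithms return $\widehat w_T=\frac1T\sum_{t=1}^Tw_t$ and
$\widehat\alpha_T=\frac1T\sum_{t=1}^T\alpha_t$.

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:main}
Run Algorithm 1 or Algorithm 2 for $T\ge1$ iterations with
$0<\gamma\le1/\sqrt c$. Then for every $(w,\alpha)\in Q$,
\begin{equation}\label{eq:main}
F(\widehat w_T,\alpha)-F(w,\widehat\alpha_T)
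\le\frac{\|w\|^2+\|\alpha\|^2}{2\gamma T}.
\end{equation}
In particular, if $\widetilde w_T$ minimizes $F(\cdot,\widehat\alpha_T)$ on
$Q_w$ and $\widetilde\alpha_T$ maximizes $F(\widehat w_T,\cdot)$ on $Q_\alpha$,
then
\[
\mathcal L(\widehat w_T)-\mathcal D(\widehat\alpha_T)
\le\frac{\|\widetilde w_T\|^2+\|\widetilde\alpha_T\|^2}{2\gamma T}.
\]
\end{theorem}

\begin{remark}
For $\gamma=\sqrt{1/(2c)}$ the denominator is $\sqrt{2/c}\;T$, and
Theorem~\ref{thm:main} is exactly the main theorem of~\cite{YMJZ}.
\end{remark}

As in~\cite{YMJZ}, a bound on the primal objective follows.

\begin{corollary}
Suppose also that $w^*$ minimizes $\mathcal L$ on $Q_w$, that
$\|w^*\|^2\le D_1$, and that $\|\alpha\|^2\le D_2$ on $Q_\alpha$. Then
$\mathcal L(\widehat w_T)-\mathcal L(w^*)\le(D_1+D_2)/(2\gamma T)$.
\end{corollary}

\begin{proof}
Put $w=w^*$ in~\eqref{eq:main}, use
$F(w^*,\widehat\alpha_T)\le\mathcal L(w^*)$, and take the supremum over $\alpha$.
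\end{proof}

The theorem rests on one textbook fact, proved in Appendix~\ref{app:growth}.

\begin{lemma}\label{lem:growth}
If $m$ minimizes a $1$-strongly convex function $\phi$ on $Q$, then
$\phi(z)\ge\phi(m)+\frac12\|z-m\|^2$ for all $z\in Q$.
\end{lemma}

Let $z_t=(w_t,\alpha_t)$. Let $s_t$ be the pair passed to the next iteration,
and let $e_t$ be the error due to the outdated gradient in the first update:
\[
\begin{array}{lll}
\text{Algorithm 1:}&\quad s_t=(w_t,\beta_t),
 &\quad e_t=\big(0,\ \gamma H^\top(w_t-w_{t-1})\big),\\[3pt]
\text{Algorithm 2:}&\quad s_t=(u_t,\alpha_t),
 &\quad e_t=\big(\gamma H(\alpha_{t-1}-\alpha_t),\ 0\big).
\end{array}
\]
With the iterates held fixed, define for $z=(w,\alpha)\in Q$
\[
\Phi_t(z)=\tfrac12\|z-s_{t-1}\|^2-\gamma\big[F(w_t,\alpha)-F(w,\alpha_t)\big].
\]

\begin{lemma}\label{lem:step}
If $\gamma\le1/\sqrt c$, both algorithms satisfy
$\Phi_t(z)\ge\frac12\|z-s_t\|^2$ for all $t\ge1$ and $z\in Q$.
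\end{lemma}

\begin{proof}
By~\eqref{eq:F}, $\Phi_t(z)$ equals $\gamma\lambda R(w)+\frac12\|z-q\|^2$ up to
a constant, where
\[
q=s_{t-1}+\gamma\,\big({-b}-H\alpha_t,\ \ a+H^\top w_t\big).
\]
So $\Phi_t$ is $1$-strongly convex, and its minimizer is obtained by applying
$P$ and $\Pi$ to the two blocks of $q$. Adding $e_t^\top z$ changes $q$ to
$q-e_t$. In the formula for $q$, this replaces $w_t$ by $w_{t-1}$ (Algorithm 1)
or $\alpha_t$ by $\alpha_{t-1}$ (Algorithm 2). Hence the first two updates of
either algorithm say that $z_t$ minimizes $\Phi_t(z)+e_t^\top z$ on $Q$.
Also, since $\gamma\|H\|\le1$,
\begin{equation}\label{eq:small}
\Phi_t(z_t)=\tfrac12\|z_t-s_{t-1}\|^2\ge\tfrac12\|e_t\|^2 .
\end{equation}
Lemma~\ref{lem:growth} and~\eqref{eq:small} give, for all $z\in Q$,
\begin{equation}\label{eq:square}
\Phi_t(z)\ \ge\ \tfrac12\|e_t\|^2-e_t^\top(z-z_t)+\tfrac12\|z-z_t\|^2
\ =\ \tfrac12\|z-z_t-e_t\|^2 .
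\end{equation}
In Algorithm 2, $s_t=z_t+e_t$, so~\eqref{eq:square} is the claim.
In Algorithm 1, the last two updates say that $s_t$ minimizes $\Phi_t$ on $Q$.
Since $\Phi_t(s_t)\ge0$ by~\eqref{eq:square}, the claim follows from
Lemma~\ref{lem:growth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:step} states that
\[
\gamma\big[F(w_t,\alpha)-F(w,\alpha_t)\big]
\le\tfrac12\|z-s_{t-1}\|^2-\tfrac12\|z-s_t\|^2 .
\]
Sum over $t=1,\dots,T$. The right sides add up to at most $\frac12\|z\|^2$,
because $s_0=0$. The left sides add up to at least
$\gamma T\,[F(\widehat w_T,\alpha)-F(w,\widehat\alpha_T)]$, because $F$ is
convex in $w$ and affine in $\alpha$. This proves~\eqref{eq:main}. The second
statement is the case $z=(\widetilde w_T,\widetilde\alpha_T)$.
\end{proof}

\subsection{Extensions and Discussion}

\paragraph{The variant with one projection}
Algorithm 3 of~\cite{YMJZ} is Algorithm 1 with the last update replaced by
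$\beta_t=\alpha_t+\gamma H^\top(w_t-w_{t-1})$. With $s_t$ and $e_t$ as for
Algorithm 1, this says $s_t=z_t+e_t$. So~\eqref{eq:square} proves
Lemma~\ref{lem:step}, and hence the theorem, for this variant as well.

\paragraph{Nonlinear models}
The proof does not use finite dimension. It holds as written when $w$ lies in a
real Hilbert space, such as a reproducing kernel Hilbert space, and $H$ is a
bounded operator.

\paragraph{The range of step sizes is sharp}
Take $Q_w=Q_\alpha=\R$, $R=0$, $H=\sqrt c$ and $T=1$.
For $F=w(1+H\alpha)$, Algorithm 1 gives $z_1=(-\gamma,0)$, and we test at
$z=(-\gamma,-\gamma^2H)$.
For $F=\alpha(1+Hw)$, Algorithm 2 gives $z_1=(0,\gamma)$, and we test at
$z=(-\gamma^2H,\gamma)$.
In both cases~\eqref{eq:main} reads $\gamma^3c\le(\gamma^3c+\gamma)/2$. This is
an equality for $\gamma=1/\sqrt c$ and is false for every larger $\gamma$.

\section{Conclusions}\label{sec:conc}

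We have proved the convergence theorem of Yang, Mahdavi, Jin and Zhu for both
Pdprox algorithms, with its original constant, from quadratic growth and the
square~\eqref{eq:square}. The proof also explains why the two algorithms have
the same bound. Each passes to the next iteration a point $s$ for which
$\frac12\|z-s\|^2$ lies below $\Phi_t(z)$, and any such point gives the same
telescoping inequality.

\appendix

\section{Proof of Lemma~\ref{lem:growth}}\label{app:growth}

For $0<\theta<1$, minimality and strong convexity give
\[
\phi(m)\le\phi\big((1-\theta)m+\theta z\big)
\le(1-\theta)\phi(m)+\theta\phi(z)-\tfrac12\theta(1-\theta)\|z-m\|^2 .
\]
Subtract $(1-\theta)\phi(m)$, divide by $\theta$, and let $\theta\to0$. \qed

\section{Relation to the Chambolle--Pock Iteration}\label{app:cp}

This appendix supports the comparison in Section~\ref{sec:related} and is not
part of the proof.

Eliminating $u_t$ from Algorithm 2 gives, for $t\ge1$,
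\[
\alpha_t=\Pi\big[\alpha_{t-1}+\gamma(a+H^\top w_t)\big],\qquad
w_{t+1}=P\big[w_t-\gamma\big(b+H(2\alpha_t-\alpha_{t-1})\big)\big].
\]
This is the iteration analyzed in~\cite{LY}, with the two variables exchanged,
and it maps $(w_t,\alpha_{t-1})$ to $(w_{t+1},\alpha_t)$. The bound obtained
there therefore concerns the average of the pairs $(w_{t+1},\alpha_t)$. Its right
side measures the distance from $(w_1,\alpha_0)$ by a quadratic form with a cross
term in $H$. Theorem~\ref{thm:main} concerns the pairs $(w_t,\alpha_t)$ and the
Euclidean distance from the origin.

Yang et al.~\cite{YMJZ} observe that their Algorithm 3 produces the iterates of
the Chambolle--Pock method. Algorithm 1 need not produce the same ones. Take
$Q_w=Q_\alpha=[0,1]$, $R=0$, $a=-1$, $b=-2$, $H=1$ and $\gamma=1/2$.
Algorithms 1 and 3 both give $\alpha_1=0$ and $w_1=1$. Then Algorithm 1 gives
$\beta_1=\alpha_2=0$, whereas Algorithm 3 gives $\beta_1=\alpha_2=1/2$.

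\end{document}
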